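# Exact Limits of Coordinate-Wise Trimming for Byzantine-Resilient State Estimation on Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Su and Shahrampour analyzed an estimator for incomplete networks with up to $b$ Byzantine agents, which alternates a local gradient step with a coordinate-wise trimmed mean. They assume that every update matrix $I-H^\top H$ is nonexpansive in the maximum norm. We determine how far this assumption can be relaxed.

Fix a finite set of sensors. Consider the directed networks built from these sensors, blind agents, and fully observing agents that feed the others with redundancy $2b+1$. The algorithm converges on all such networks if and only if the update matrices are nonexpansive, up to arbitrarily small slack, in a common *weighted* maximum norm. Otherwise, one Byzantine agent causes exponential divergence from an open set of initial estimates, on a network of any prescribed robustness. When no agent is faulty, the exact condition instead uses norms with *two variables per inequality*.

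Divergence can occur even when all agents have the same full-rank sensor and an arbitrarily small constant step size, chosen before the network. When the dimension $d$ is a power of 4, the critical condition number of $H^\top H$ under faults is exactly $(\sqrt d+1)/(\sqrt d-1)$. In dimension 16, every condition number above 3 admits divergence with no faults and no noise.

## I. Introduction

In distributed state estimation, agents combine partial and noisy measurements to learn a vector $\theta^*\in\mathbb R^d$. A common defense against Byzantine agents is to discard the $b$ largest and $b$ smallest received values in each coordinate. This defense is cheap, and the connectivity it needs does not grow with $d$. However, it treats the coordinates separately, while a sensor $H$ couples them.

Su and Shahrampour [1] handle this coupling on incomplete networks by assuming
$$\|(I-H_j^\top H_j)e_k\|_1\le 1\quad\text{for every good agent } j \text{ and coordinate } k.\tag{1}$$
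Condition (1) is far stronger than the requirement $\|I-H_j^\top H_j\|_2\le1$ that keeps ordinary averaging stable. It could therefore appear to be an artifact of the analysis. We show that, as a condition on the types of sensors allowed in a network, it is necessary up to a choice of units for the coordinates and an arbitrarily small slack.

### A. Our Contributions

All results concern directed networks, a constant step size, and any $b\ge1$. Divergence means exponential growth of the error from an open set of initial estimates, for every noise realization.

- **Exact conditions.** We characterize the finite sets of sensors for which the algorithm always converges, in networks that may contain blind agents and are fed by fully observing ones (Theorem 1). There is one criterion with faults and a strictly weaker one without. The counterexamples satisfy every hypothesis of [1, Theorem 3] except (1), and they can be made $r$-robust for any $r$.
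- **Identical full-rank sensors.** With faults and small step sizes, convergence on all graphs is decided by generalized diagonal dominance of $H^\top H$, apart from a boundary case (Theorem 2). In these counterexamples, every agent would have learned $\theta^*$ by ignoring its neighbors.
- **Critical condition numbers.** For $d$ a power of 4, the threshold is $(\sqrt d+1)/(\sqrt d-1)$ with faults and $1+\Theta(1/\sqrt d)$ without (Theorem 3).

The fault-free counterexamples are the main difficulty, since no adversary is available to steer the trajectory. We arrange for good agents to supply the extreme messages that an adversary would send.

### B. Related Literature

Graph conditions for scalar consensus with trimming are due to Vaidya, Tseng and Liang [2] and LeBlanc et al. [3]. Mitra and Sundaram [4] apply trimming to state estimation, and we use their notion of redundancy with respect to informed agents.

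For optimization, coordinate-wise trimming is analyzed in [5] with diminishing steps. Kuwaranancharoen and Sundaram [6] allow constant steps, but in high dimension their guarantee for this rule needs a condition number close to one. Theorem 3 and Remark 1 show that a restriction of this kind is unavoidable if the guarantee is to cover all robust graphs and small steps. RESIST [7] obtains exact convergence for identical strongly convex costs by inserting trimming rounds between gradient steps.

On the negative side, Wu, Chen and Ling [8] give a fault-free network on which robust aggregation prevents agreement. Boudou et al. [9] study the loss of nonexpansiveness under non-affine aggregation. We know of no earlier necessary and sufficient condition on the sensors for the algorithm of [1].

The closest earlier result in spirit is the Chazan–Miranker theorem [10]: a linear iteration with matrix $M$ converges under all asynchronous schedules exactly when $|M|$ has spectral radius below one. Our criterion with faults is its counterpart for a synchronous algorithm on a fixed graph. Its sufficiency half is essentially the idea of [1] after rescaling.

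We also borrow three tools. Measuring growth by an infimum over norms follows Rota and Strang [11]. Our limiting seminorms are modeled on the extremal norms of Barabanov [12]. Median-closed sets are determined by their two-coordinate projections by Baker and Pixley [13]; see [14] for the link with two-variable inequalities.

## II. Problem Formulation

We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, and $|M|$ for the entrywise absolute value.

### A. Network Model

There are $n$ agents on a directed graph. Agent $i$ has a set $\mathcal N_i$ of at least $2b$ incoming neighbors, to which it *listens*.

**Definition 1.** A graph is *$r$-fed* by a set $\mathcal C$ if the other agents can be listed so that each listens to at least $r$ agents that lie in $\mathcal C$ or come earlier in the list. It is an *$r$-core graph* if $\mathcal C$, called the *core*, can be taken to be a clique of at least $2r$ agents with no incoming link from outside.

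An $r$-core graph is $r$-robust [3]: of any two disjoint nonempty sets, one has a member with $r$ incoming neighbors outside that set. To see this, take a set containing at most half of the core. Use a core member if it has one, and its earliest member otherwise.

### B. Observation Model

Agent $i$ observes $y_i(t)=H_i\theta^*+w_i(t)$. The noise is i.i.d. over time, has mean zero, and is bounded by a fixed constant. It may be identically zero. We call $H_i$ the *sensor* of agent $i$ and put $M_i=I-H_i^\top H_i$. An agent is *blind* if $H_i=0$ and *ideal* if $H_i=I$. Both kinds satisfy (1).

For a finite set $\mathcal H$ of sensors, an *$\mathcal H$-network* has all its sensors in $\mathcal H\cup\{0,I\}$ and is $(2b+1)$-fed by its ideal agents.

### C. Fault Model

As in [1], a faulty agent knows the whole state of the system and may send a different arbitrary vector on each outgoing link. We treat two regimes together, indexed by $s$:

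- $s=1$: at most $b$ agents are faulty.
- $s=2$: no agent is faulty, although all agents still trim with parameter $b$.

### D. Algorithm

Let TM denote the coordinate-wise mean after removing the $b$ largest and $b$ smallest values. We subtract $\theta^*$ from all estimates and messages. The algorithm of [1] then reads
$$z_i(t)=M_ix_i(t-1)+\xi_i(t),\qquad x_i(t)=\mathrm{TM}\big(z_{ji}(t):j\in\mathcal N_i\cup\{i\}\big).\tag{2}$$
Here $z_{ji}(t)=z_j(t)$ for good $j$, and $\xi_i(t)=H_i^\top\frac1t\sum_{k\le t}w_i(k)$. The term $\xi_i(t)$ is bounded and tends to zero almost surely. A step size $\eta$ amounts to scaling the sensor and its measurements by $\sqrt\eta$.

**Definition 2.** The algorithm *converges* if $x_i(t)\to0$ almost surely at every good agent, for all initial estimates and all behavior of the faulty agents. It *diverges* if there are $c>0$, $\gamma>1$, a nonempty open set of initial estimates, and a strategy for the faulty agents such that $\max_{i\text{ good}}\|x_i(t)\|\ge c\gamma^t$ for all $t$ and all noise realizations.

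Besides (1), Theorem 3 of [1] has two hypotheses. They concern *reduced graphs*, obtained by deleting the faulty agents and up to $b$ further incoming links at each agent. First, every reduced graph must have a unique source component. Second, that component must contain an agent whose closed neighborhood includes, for each $k$, at least $b+1$ good agents with strict inequality in (1).

Both hold on an $r$-core graph with $r\ge2b+1$ and an ideal core. Every good agent outside the core keeps a link from the core or from an earlier agent, so every source component lies in the core. If the core has $\phi_0\ge2b+1$ good agents, each source component contains at least $\phi_0-b>\phi_0/2$ of them. There is therefore only one, and its members satisfy the second hypothesis.

## III. Sparse Norms and Trimmed Means

**Definition 3.** A seminorm is *$s$-sparse* if it has the form $\nu(x)=\sup_{a\in\mathcal U}|\langle a,x\rangle|$, where $\mathcal U$ is a bounded set of vectors with at most $s$ nonzero entries. For a finite set $\mathcal M$ of matrices, let
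$$\rho_s(\mathcal M)=\inf\{\mu:\ \text{some $s$-sparse norm has }\nu(Mx)\le\mu\nu(x)\text{ for all }M\in\mathcal M,\ x\in\mathbb R^d\}.$$

The 1-sparse norms are the weighted maximum norms, so
$$\rho_1(\mathcal M)=\inf_{v>0}\ \max_{M\in\mathcal M,\,k}\ \frac{(|M|v)_k}{v_k}.$$
Condition (1) says that $v=\mathbf 1$ gives a value at most one. For a single symmetric matrix, the Collatz–Wielandt formula gives $\rho_1=\lambda_{\max}(|M|)$.

**Lemma 1.** *Let $\nu$ be an $s$-sparse seminorm, and consider a list of $n_0\ge2b+1$ messages in regime $s$. If $\nu\le\beta$ on the good messages, then $\nu(\mathrm{TM})\le\beta$. If also $\nu\le\beta-\delta$ on the good members of some sublist of length $2b+1$, where $\delta\ge0$, then $\nu(\mathrm{TM})\le\beta-\delta/n_0$.*

Put $\beta(t)=\max_{i\text{ good}}\nu(z_i(t))$. If $\nu(M_ix)\le\mu\nu(x)$ for all good $i$, Lemma 1 gives
$$\nu(x_i(t))\le\beta(t),\qquad \beta(t+1)\le\mu\beta(t)+\max_{i\text{ good}}\nu(\xi_i(t+1)).\tag{3}$$
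In particular, the algorithm converges on every graph when $\nu$ is a norm and $\mu<1$.

For the converse we use operations that a network can imitate. For $s=2$, the *operations* are the midpoint of two vectors and the coordinate-wise median of three. For $s=1$, we also allow *splices*, which take a fixed set of coordinates from one vector and the rest from another. A set is *$s$-closed* if the operations preserve it.

**Lemma 2.**

*(a) If $K$ is $s$-closed and $x$ agrees with some point of $K$ on each set of at most $s$ coordinates, then $x\in K$.*

*(b) An $s$-closed subspace has a basis with disjoint supports. For $s=1$, it is a coordinate subspace.*

*(c) A seminorm on an $s$-closed subspace extends to an $s$-sparse seminorm on $\mathbb R^d$ if and only if its unit ball is $s$-closed.*

## IV. Exact Conditions for General Sensors

The counterexamples are built in three steps: we isolate an unstable block, amplify it with a circuit, and realize the circuit as a network.

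A *circuit* over a set of matrices is defined recursively. An input vector has depth 0, and the constant 0 has every depth. An operation applied to circuits of depth $L$ has depth $L$. Multiplying by one of the matrices raises the depth by one. Every circuit is Lipschitz, odd and positively homogeneous.

**Definition 4.** A finite set $\mathcal M'$ of matrices on $\mathbb R^J$ is *$s$-expanding* if:

- (E1) the directed graph of their nonzero entries is strongly connected;
- (E2) some $M_0\in\mathcal M'$ is invertible and has a positive diagonal;
- (E3) for every $\Gamma>0$ there is an $L$ such that every point of $[-\Gamma,\Gamma]^J$ is a limit of values of depth-$L$ circuits on inputs from $[-1,1]^J$.

**Lemma 3.** *Let $\mathcal M$ be a finite set of symmetric matrices, one of them positive definite, with $\rho_s(\mathcal M)>1$. There are a subspace $W$, a nonempty set $J$ of coordinates with restriction map $\pi:\mathbb R^d\to\mathbb R^J$, and an $s$-expanding set $\{M':M\in\mathcal M\}$ such that:*

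*(a) $\pi W=\mathbb R^J$, and $\pi Mx=M'\pi x$ for $x\in W$;*

*(b) for every $\mu>1$, some $s$-sparse seminorm with kernel $W$ satisfies $\nu(Mx)\le\mu\nu(x)$ for all $M\in\mathcal M$;*

*(c) if $s=1$, then $\pi M=M'\pi$ on all of $\mathbb R^d$.*

A circuit that amplifies one input may amplify deviations from that input even faster. The next lemma provides a circuit that can safely be fed its own output.

**Lemma 4.** *Let $\mathcal M'$ be $s$-expanding. There are a map $\Phi:(\mathbb R^J)^p\to(\mathbb R^J)^p$, whose components are circuits of a common depth $L\ge1$, and a concave, positively homogeneous, 1-Lipschitz function $h$, positive somewhere, such that*
$$h(X)>0\quad\Longrightarrow\quad h(\Phi(X))\ge3\|X\|.$$

Call a sequence $\omega(t)\ge1$ *subexponential* if it is nondecreasing and is $O(\mu^t)$ for every $\mu>1$.

**Lemma 5.** *Let $\mathcal M'$ be $s$-expanding, $r\ge2b+1$ and $\tau>0$. For small $\eta>0$, put $D=\lfloor\tau/\eta\rfloor$, and let $\mathcal R_\eta$ be a set of matrices on $\mathbb R^J$ such that:*

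- *(R1) some $N\in\mathcal R_\eta$ has $\|N-I\|=O(\eta)$;*
- *(R2) each $M\in\mathcal M'$ is the limit, as $\eta\to0$, of a product of $D$ matrices from $\mathcal R_\eta$ whose consecutive subproducts are uniformly bounded.*

*For every small $\eta$, there are an integer $T\ge1$ and an $r$-core graph with the following property. The core has $\lceil\eta^{-2}\rceil$ agents. One agent outside it is faulty if $s=1$, and none is faulty if $s=2$. Each good agent outside the core is assigned a matrix $M_i\in\mathcal R_\eta$ and a vector $x_i^0$.*

*Let $\omega$ be subexponential and $R$ sufficiently large. Suppose these agents follow (2) with $\|x_i(0)-Rx_i^0\|\le1$. Suppose the terms $\xi_i(t)$ and the core messages are arbitrary vectors of norm at most $\omega(t)$. Then, for a suitable strategy of the faulty agent if there is one,*
$$\max_{i\text{ good}}\|x_i(t)\|\ge\tfrac14R\,2^{t/(2T)}\qquad(t\ge0).$$

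**Theorem 1.** *Let $\mathcal H$ be a finite set of sensors, let $\mathcal M=\{I-H^\top H:H\in\mathcal H\}$, and consider regime $s\in\{1,2\}$.*

*(a) If $\rho_s(\mathcal M)\le1$, the algorithm converges on every $\mathcal H$-network. Moreover, for a norm $\nu$ depending only on $\mathcal H$, $s$ and $n$,*
$$\beta(t+n)\le(1-n^{-n})\beta(t)+2n\max_{i\text{ good},\ t<t'\le t+n}\nu(\xi_i(t')).$$

*(b) If $\rho_s(\mathcal M)>1$, then for every $r\ge2b+1$ the algorithm diverges on some $\mathcal H$-network whose graph is an $r$-core graph with an ideal core. One faulty agent suffices when $s=1$. None is used when $s=2$.*

Thus (1) cannot be relaxed in [1, Theorem 3] to admit any set of sensors with $\rho_1>1$. Requiring a larger fixed robustness of the graph does not change this.

## V. Thresholds for Fully Observing Networks

We now remove the blind and ideal agents. For a symmetric matrix $A$, let $\widehat A$ be its *comparison matrix*, with diagonal entries $A_{kk}$ and off-diagonal entries $-|A_{kl}|$. Positive definiteness of $\widehat A$ is equivalent to strict diagonal dominance of $A$, with a positive diagonal, after a positive rescaling of the coordinates.

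**Theorem 2.** *Let $A$ be positive definite, and suppose every agent has $H_i^\top H_i=\eta A$.*

*(a) If $\lambda_{\min}(\widehat A)>0$ and $0<\eta\le1/\max_kA_{kk}$, the algorithm converges on every graph with at most $b$ faulty agents.*

*(b) If $\lambda_{\min}(\widehat A)<0$, then for every $r\ge2b+1$ and every sufficiently small $\eta>0$, it diverges on some $r$-core graph with one faulty agent.*

Next, let $0\le q<1$ and $0<\eta\le1$. Suppose the eigenvalues of every $H_i^\top H_i$ lie in $[\eta(1-q),\eta(1+q)]$, so that its condition number is at most $\kappa=(1+q)/(1-q)$.

**Theorem 3.** *Let $d\ge2$.*

*(a) For such sensors, the algorithm converges on every graph if $q<1/\sqrt d$ and at most $b$ agents are faulty. It also converges if $q<\sqrt{2/d}$ and no agent is faulty.*

*(b) Let $d$ be a power of 4 and $r\ge2b+1$. There is a symmetric $A$ with eigenvalues $1\pm q$ such that, for every sufficiently small $\eta>0$, the algorithm with $H_i^\top H_i=\eta A$ at all agents diverges on some $r$-core graph*

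- *with one faulty agent, if $q>1/\sqrt d$;*
- *with no faulty agent, if $q>2/\sqrt d$.*

The case $d=16$ and $q>1/2$ is the example in the abstract. Without trimming, plain averaging converges on the same fault-free network, because $\|I-\eta A\|_2<1$. The instability is caused by the defense itself.

**Remark 1.** Two common variants treat an agent's own value differently. The rule in [5] trims only received values. The rule in [3] removes up to $b$ values above the agent's own and up to $b$ below it. With equal weights on the retained values, Theorems 2 and 3 hold for both variants, except that we do not claim the fault-free part of Theorem 3(a). Those proofs use only facts (T1) and (T2) of the Appendix, and that retained values lie within the range of the good values.

## VI. Examples

Call $\mathcal H$ *safe* if the algorithm converges on all $\mathcal H$-networks.

**One sensor, with faults.** Let $\|H\|_2\le1$ and $A=H^\top H$. Then $|I-A|=I-\widehat A$, so by Theorem 1 the set $\{H\}$ is safe exactly when $\widehat A$ is positive semidefinite. Boman et al. [15] show that this holds exactly when $A=G^\top G$ for some $G$ with at most two nonzero entries per row. So a sensor is safe only if it is equivalent to one whose readings each involve at most two coordinates.

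**One scalar sensor.** Let $H=u^\top$ with $0<\|u\|_2\le1$. Then $\widehat A=\Delta(2I-\mathbf 1\mathbf 1^\top)\Delta$, where $\Delta=\mathrm{diag}(|u_k|)$. With faults, $H$ is therefore safe exactly when $u$ has at most two nonzero entries.

Without faults it is always safe. The seminorm $\nu_0(x)=\max_{k,l}|u_lx_k-u_kx_l|$ is invariant under $M=I-uu^\top$. If $u_k\ne0$, writing $x=(x_k/u_k)u+x'$ gives $|(Mx)_k|\le|x_k|+C\nu_0(x)$. Hence $M$ expands the 2-sparse norm $\max(\varepsilon|x_k|,\nu_0(x))$ by at most $1+C\varepsilon$, and $\rho_2\le1$. The two criteria in Theorem 1 are thus different.

**Several scalar sensors, without faults.** For $d=2$ the Euclidean norm is 2-sparse, so every finite set of unit scalar sensors is safe. For $d=3$, some such set is not.

Suppose otherwise, and take a dense sequence of unit vectors $u_j$. Choose 2-sparse norms $\nu_j$ that the first $j$ projections $I-u_iu_i^\top$ expand by at most $1+1/j$. After normalization, a subsequence converges to a nonzero seminorm $\nu$. Its unit ball is median-closed, and no orthogonal projection onto a plane increases it.

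If unit vectors $x,x'$ make an angle $\vartheta$, then $j$ such projections carry $x$ to $\cos^j(\vartheta/j)\,x'$. Letting $j\to\infty$ shows that $\nu$ is a multiple of the Euclidean norm. This is impossible, since the median of $(1,1,0)$, $(1,0,1)$ and $(0,1,1)$ is $(1,1,1)$.

## VII. Conclusion

We found the exact conditions on a set of sensors under which the algorithm of [1] converges on all $\mathcal H$-networks, both with and without faults. The question at the end of [1] asks for the minimal condition on the sensors under which any algorithm can succeed. Our results answer the version that concerns their algorithm and is uniform over these networks. They do not cover undirected graphs or diminishing step sizes. The constant in the fault-free threshold of Theorem 3 remains between $\sqrt2$ and $2$.

## Appendix

### Proof of Lemma 1

The first assertion is the second with $\delta=0$. Take $\mathcal U=-\mathcal U$ and fix $a\in\mathcal U$. On scalars, TM is monotone and commutes with translations and with multiplication by any real number.

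Let $s=1$. At most $b$ of the numbers $\langle a,z_j\rangle$ exceed $\beta$, so all retained numbers are at most $\beta$. At least $b+1$ of them are at most $\beta-\delta$, so the smallest retained number is too. The bound follows.

Let $s=2$. Write $\langle a,z_j\rangle=X_j+Y_j$, with one term for each coordinate of $a$. Let $\chi$ be the indicator of the sublist. Since $Y\le\beta-X-\delta\chi$,
$$\langle a,\mathrm{TM}(z)\rangle=\mathrm{TM}(X)+\mathrm{TM}(Y)\le\beta-\big(\mathrm{TM}(X+\delta\chi)-\mathrm{TM}(X)\big).$$
The map $u\mapsto\mathrm{TM}(X+u\chi)$ is continuous and piecewise linear. Its slope is at least $1/n_0$, because some member of the sublist is always retained. ∎

### Proof of Lemma 2

(a) This is the argument of [13]. Suppose $x$ can be matched by a point of $K$ on every set of $j\ge s$ coordinates, and take a set of $j+1$. For $s=2$, choose three points that each match $x$ on this set except possibly at one coordinate, a different coordinate for each. Their median matches $x$ on the whole set. For $s=1$, splice two such points. Induct on $j$.

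(b) By (a), the subspace is defined by equations of the form $x_k=0$ or, if $s=2$, $x_k=cx_l$. The coordinates that do not vanish identically split into classes of mutually proportional ones. Each class gives one basis vector.

(c) The unit ball of an $s$-sparse seminorm is $s$-closed. For $s=1$ it is a product of intervals, and for $s=2$ this is Lemma 1 with $b=1$ and $n_0=3$.

Conversely, let $P$ be a seminorm on $W$ with an $s$-closed unit ball. For a set $S$ of at most $s$ coordinates, define $P_S(y)=\min\{P(x):x\in W,\ x_S=y\}$ on the projection of $W$. Extend $P_S$ to $\mathbb R^S$ by orthogonal projection. Then $\max_SP_S(x_S)$ is $s$-sparse, and by (a) it equals $P$ on $W$. ∎

### Proof of Lemma 3

**The subspace.** For $\mu>1$, let $\mathcal S_\mu$ be the set of $s$-sparse seminorms with $\nu(Mx)\le\mu\nu(x)$ for all $M\in\mathcal M$. It contains 0 and is closed under maxima. Hence some member has a kernel $W_\mu$ contained in all the other kernels.

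These subspaces shrink as $\mu$ grows. So they equal a single subspace $W$ for all $\mu$ in some interval $(1,\mu_0)$, where $\mu_0\le\rho_s(\mathcal M)$. The subspace $W$ is nonzero, $s$-closed and $\mathcal M$-invariant, and (b) holds.

**Circuits expand all of $W$.** Let $B=W\cap[-1,1]^d$. Let $K_L\subset W$ be the closure of the set of values of depth-$L$ circuits on inputs from $B$. It is compact, symmetric, convex and $s$-closed. It has nonempty interior in $W$, since $\mathcal M$ contains an invertible matrix. Thus it is the unit ball of a norm $G_L$ on $W$, and $G_{L+1}(Mx)\le G_L(x)$.

Let $\varrho_L$ be the largest number with $\varrho_LB\subset K_L$. Composing circuits gives $\varrho_{L+L'}\ge\varrho_L\varrho_{L'}$. We claim that some $\varrho_L$ exceeds 1, so that the sequence is unbounded.

Suppose not, and fix $1<\mu<\mu'<\mu_0$. Put $P_j=\max_{0\le L\le j}\mu^LG_L$ and $c_j=\max_BP_j$. Then $c_j\ge\mu^j/\varrho_j\to\infty$, and
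$$P_j(Mx)\le\max\{G_0(Mx),\ \mu P_j(x)\}.$$
The norms $P_j/c_j$ are 1-Lipschitz, so a subsequence converges to a nonzero seminorm $P$ on $W$. It satisfies $P(Mx)\le\mu P(x)$. Its value at the result of an operation is at most its largest value at the arguments, since this holds for each $P_j$. By Lemma 2(c), we may extend $P$ to an $s$-sparse seminorm on $\mathbb R^d$.

Take $\nu\in\mathcal S_\mu$ with kernel $W$. Splitting $x$ along $W$ and $W^\perp$ gives $P(Mx)\le\mu P(x)+C\nu(x)$ for some $C>0$. Therefore
$$\max\Big\{P,\ \frac{C}{\mu'-\mu}\,\nu\Big\}\in\mathcal S_{\mu'}.$$
Its kernel is strictly smaller than $W=W_{\mu'}$, a contradiction.

**The block.** Take a basis of $W$ with disjoint supports. Index each basis vector $f_k$ by one coordinate $k$ in its support, and scale it so that $(f_k)_k=1$. The basis is orthogonal, and $x=\sum_kx_kf_k$ on $W$. In this basis, $M$ has entries $\langle f_k,Mf_l\rangle/\|f_k\|_2^2$.

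Join $k$ and $l$ when this entry is nonzero for some $M$. This relation is symmetric. Let $J$ be a connected component, and let $M'$ be the corresponding block. Then (a) and (E1) hold, and the positive definite matrix gives (E2).

The map $\pi$ carries circuits on $W$ to circuits on $\mathbb R^J$. Also, $\pi B$ is a neighborhood of 0 inside the unit cube. So (E3) follows because $\varrho_L$ is unbounded.

If $s=1$, then $f_k=e_k$, so the coordinate subspace on $J$ is invariant. By symmetry its complement is invariant too, which proves (c). ∎

### Proof of Lemma 4

Call one coordinate 1. A *walk* is a sequence $1=k_0,k_1,\dots,k_l$ together with matrices $M_1,\dots,M_l\in\mathcal M'$ whose *weight* $\prod_j(M_j)_{k_jk_{j-1}}$ is nonzero. By (E1), either each coordinate is reached with only one sign of weight, or each is reached with both.

**Case 1: each $k$ is reached with a single sign $\sigma_k$.** Then $\sigma_k\sigma_lM_{kl}\ge0$ for all $M\in\mathcal M'$. The operations commute with sign changes of coordinates, so we may assume that all the matrices are nonnegative. Every circuit is then monotone.

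Repeated midpoints give a depth-1 circuit $x\mapsto\bar Mx$, where $\bar M$ is a convex combination of all the matrices with positive weights. By (E1) and (E2), all entries of $\bar M^{|J|}$ are at least some $c>0$. By (E3) and monotonicity, some circuit satisfies $\Psi(\mathbf 1,\dots,\mathbf 1)\ge(3/c)\mathbf 1$. Put $p=1$ and
$$\Phi(x)=\Psi(\bar M^{|J|}x,\dots,\bar M^{|J|}x),\qquad h(x)=\min_kx_k.$$
If $h(x)>0$, then $\bar M^{|J|}x\ge c\|x\|\mathbf 1$, and so $\Phi(x)\ge3\|x\|\mathbf 1$.

**Case 2: each $k$ is reached with both signs.** Fix a walk for each coordinate and each sign. Using the diagonal of $M_0$, pad them to a common length $L_1\ge1$.

Let $X=(X_\sigma)$ have one component for each $\sigma\in\{\pm1\}^J$. Let $X^*$ be the tuple with $X^*_\sigma=\sigma$, and let $a(X)$ be the first coordinate of $X_{\mathbf 1}$. We first construct circuits $V_{k,\pm}$ of depth $L_1$, and constants $\delta,c_{k,\pm}>0$, such that
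$$V_{k,\pm}(X)=\pm c_{k,\pm}\,a(X)\,e_k\qquad\text{whenever }\|X-a(X)X^*\|<\delta a(X).\tag{4}$$
These circuits remove small deviations from $X^*$ exactly. By homogeneity, assume $a(X)=1$.

Repeated midpoints of the vertices are dense in the cube, and $M_0$ is invertible. So for each $0\le l\le L_1$ and each $\sigma$, some depth-$l$ circuit $U_{l,\sigma}$ has a value at $X^*$ in the open orthant with signs $\sigma$. For small $\delta,\gamma>0$, we have $\sigma_kU_{l,\sigma}(X)_k\ge\gamma$ for all $k$ whenever $\|X-X^*\|<\delta$.

If $\|y\|\le\gamma$, then $\mathrm{med}(y,0,U_{l,\sigma}(X))$ keeps the coordinates of $y$ whose signs agree with $\sigma$ and sets the others to zero. Apply this twice, with sign vectors that agree only at coordinate $k$, where both have the sign of $y_k$. The result is exactly $y_ke_k$.

Now start from $2^{-j}X_{\mathbf 1}$, obtained by midpoints with 0, and isolate coordinate 1. Multiply by the first matrix of the walk and isolate coordinate $k_1$. Continue along the walk. The required signs depend only on the walk, and for large $j$ all these vectors have norm at most $\gamma$. This proves (4).

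The convex hull of the vectors $\pm c_{k,\pm}e_k$ contains a cube around 0. By (E3), for any $\Gamma$ there are circuits of a common depth that map these vectors to a tuple $Y$ with $\|Y-\Gamma X^*\|\le1$. Let $\Phi$ be their composition with the $V_{k,\pm}$, and put
$$h(X)=c_0\Big(a(X)-\frac{\|X-a(X)X^*\|}{\delta}\Big),\qquad c_0=\frac1{1+2/\delta}.$$
This function is concave, positively homogeneous and 1-Lipschitz, and $h(X^*)>0$.

If $h(X)>0$, then (4) gives $\Phi(X)=a(X)Y$, and $\|X\|\le(1+\delta)a(X)$. Hence $h(\Phi(X))\ge a(X)(c_0\Gamma-1)\ge3\|X\|$ for large $\Gamma$. ∎

### Proof of Lemma 5

We use two facts about scalar trimming.

**(T1)** If a list has $n_0$ entries, all of absolute value at most $Y$, the output differs from the mean of any $n_0-c$ of them by at most $(4b+2c)Y/n_0$. This holds because deleting $j$ entries changes the mean by at most $2jY/n_0$.

**(T2)** Suppose a list consists of $2b+1$ received entries with median $y$, and $r+1$ further entries, including the agent's own, that lie within $\delta$ of $y$. Then the output is within $\lambda\delta$ of $y$, where $\lambda=1-1/(2b+r+2)$. Indeed, at most $b$ entries exceed $y+\delta$, and they are discarded. At least $b+1$ entries are at most $y$, so some retained entry is at most $y$. The lower bound is symmetric.

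**Parameters.** Take $\Phi,h,L$ from Lemma 4, and $\Lambda\ge1$ with $\|\Phi(X)\|\le\Lambda\|X\|$. Matrices act on tuples componentwise. By (R1), we can fix $\tau'\in(0,\tau]$ such that $\|N^j-I\|\le1/(2\Lambda)$ for $j\le\tau'/\eta$. Put
$$T=LD,\qquad T'=4\lfloor\tau'/(4\eta)\rfloor,\qquad m=\lceil\eta^{-2}\rceil,$$
and choose $\ell\ge1$ with $\lambda^\ell\le\eta$. For small $\eta$, we have $T'\le T\le QT'$ with an integer $Q$ independent of $\eta$. Let $\zeta$ be $\eta$ plus the largest error of the products in (R2). Then $\zeta\to0$ as $\eta\to0$.

**The graph.** A *group* is a set of $m$ agents, and a *relay* is an agent with matrix $N$. A *line* fed by a group is a sequence of groups, in which each agent listens to the whole preceding group. Every gate of $\Phi$ is represented by a group as follows.

1. The constant 0 is represented by the core, a clique of $m$ agents.
2. A midpoint is a group of relays, each listening to the groups of both arguments. We may assume the arguments are distinct.
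3. A product $Mg$ is the last group of a line of $D$ groups fed by the group of $g$. The groups carry the matrices from (R2).
4. A median is the last of a *chain* of $\ell$ relay groups. Each agent in the chain listens to $b$ agents of the first argument, $b$ of the second and one of the third. It also listens to $r$ further agents of the preceding group of the chain, or of the core if it is in the first group.
5. A splice $g$ of $g_1,g_2$ satisfies $g=\mathrm{med}(g_1,g_2,g)$. It is built as a median, with the faulty agent in place of the third argument.
6. Output $k$ feeds a line of $T'$ relay groups, called its *taps*. Input $k$ is a group of relays, each listening to all agents in these taps and to $r$ core agents.

The faulty agent listens to the core. List it first, then the inputs, then the other gates in circuit order, and finally the taps. This shows that the graph is an $r$-core graph.

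**Signals and initialization.** For $t\ge1$, let $X_k(t)$ be the mean of the messages of all agents in the taps of output $k$. We give $X$ an artificial past. Fix $X^0$ with $h(X^0)=1$, and set
$$X(t)=RX^0\quad(t\le-T),\qquad X(0)=\frac R{T'}\sum_{j=1}^{T'}N^j\Phi(X^0).$$
Interpolate linearly in between. By Lemma 4 and the choice of $\tau'$, whenever $h(Y)>0$ and $j\le T'$,
$$h(N^j\Phi(Y))\ge\tfrac52\|Y\|,\qquad \|N^j\Phi(Y)\|\le(\Lambda+\tfrac12)\|Y\|.\tag{5}$$
With $C_0=(\Lambda+1)\|X^0\|$, concavity gives $R\le h(X(t))\le\|X(t)\|\le C_0R$ for $t\le0$.

The *nominal value* of a gate $g$ of depth $l$ is $g[t]=g(X(t-lD))$. The faulty agent sends $g[t]$ to the chain of each splice $g$. If a line fed by $g$ carries matrices $N_1,N_2,\dots$, the nominal message of its $j$th group is $N_j\cdots N_1g[t-j]$.

For that group, set $Rx_i^0=N_{j-1}\cdots N_1g[1-j]$. For the agents of an input, a midpoint or a chain with gate $g$, set $Rx_i^0=g[0]$. By homogeneity, $x_i^0$ does not depend on $R$. Finally, put
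$$\alpha(t)=\|X(t)\|,\qquad \bar\alpha(t)=\frac1{T'}\sum_{j=1}^{T'}\alpha(t-T-j),\qquad Z(t)=\max_{t'\le t}\alpha(t').$$

All errors below are small multiples of $Z$, whereas the gain is proportional to $\bar\alpha$. The following claim, proved at the end of the Appendix, compares the two.

**Claim 1.** *Let $t_1\ge0$. Suppose $R\le\alpha(t)\le C_0R$ for $t\le0$, and $\bar\alpha(t)\le\alpha(t)\le C_0\bar\alpha(t)$ for $1\le t\le t_1$. Then $Z(t_1)\le K\bar\alpha(t_1+1)$, where $K$ depends only on $C_0$ and $Q$.*

**The induction.** There is a constant $C_*$ such that all nominal values and nominal messages at time $t$ have norm at most $C_*Z(t)$. We prove the following for all $t\ge1$.

- (I1) Every message has norm at most $(2C_*+2)Z(t)$.
- (I2) $\|X(t)-X(t-1)\|\le C_1\eta Z(t-1)$.
- (I3) The messages of the group of a gate $g$ are within $C_g\zeta Z(t)$ of $g[t]$. In the $j$th group of a chain, they are within $\big(C_g'\zeta+(C_*+1)\lambda^j\big)Z(t)$ of $g[t]$.
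- (I4) $h(X(t))\ge2\bar\alpha(t)$ and $\alpha(t)\le C_0\bar\alpha(t)$.

We choose $C_1$ first, then $C_g'$ and $C_g$ in circuit order, then $\eta$, and finally $R$. No implied constant depends on $\eta$, $R$ or $t$. Note that (I2) holds for $t\le0$ by construction.

Assume the statements up to a time $t\ge0$, and write $Z=Z(t)$. Since $h(X)\le\|X\|$ and $T+T'\le2T$, (I4) gives
$$\alpha(t')\ge R\,2^{t'/(2T)}\qquad(t'\le t).\tag{6}$$
For large $R$, chosen independently of $t$, it follows that $\omega(t+1)\le\eta^2Z$. This gives (I3) at time $t+1$ for the core, with $C_g=1$.

*Slow variation.* By (T1) and (I1), at times $1,\dots,t$ each agent in a line computes the mean message of the preceding group, up to $O(\eta^2Z)$. So for $t\ge1$, the mean message of a tap at time $t+1$ equals that of the preceding group at time $t$, up to $O(\eta Z)$. Summing over the taps and telescoping gives
$$\|X(t+1)-X(t)\|=O(Z/T'+\eta Z)=O(\eta Z).$$
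For $t=0$, the initialization gives $X(1)=X(0)+O(\omega(1))$. This proves (I2), with $C_1$ independent of the constants $C_g$. Consequently, $g[t+1]-g[t]=O(\eta Z)$ for every gate.

*Lines.* Follow a line backward until it reaches the group that feeds it or the initial data. This takes $O(1/\eta)$ steps. Each step adds an error $O(\eta^2Z)$, which is then multiplied by a bounded product. So the messages of the $j$th group at time $t+1$ equal
$$N_j\cdots N_1g[t+1-j]+O\big((1+C_g)\zeta Z\big).\tag{7}$$
With (R2), this proves (I3) for product gates.

*Inputs and midpoints.* By (T1) and (I3), or by the initialization if $t=0$, each such agent has $x_i(t)=g[t]+O(\zeta Z)$. The constant involves only earlier gates. A relay has $z_i(t+1)=x_i(t)+O(\eta Z)$, so (I3) follows.

*Chains.* Let $C$ be the largest constant in (I3) among the arguments of $g$. A list with $b$, $b$ and one copies of three numbers has the same median as those three numbers. So the median of the $2b+1$ argument messages is within $C\zeta Z$ of $g[t]$.

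For an agent in group $j$, the other $r+1$ messages are within $\big(C_g'\zeta+(C_*+1)\lambda^{j-1}\big)Z$ of $g[t]$. This includes the core messages when $j=1$. By (T2), or by the initialization if $t=0$,
$$\|z_i(t+1)-g[t+1]\|\le\big(\lambda C_g'\zeta+(C_*+1)\lambda^j+2C\zeta+O(\eta)\big)Z.$$
Since $\lambda<1$, a large $C_g'$ preserves the bound in (I3). As $\lambda^\ell\le\zeta$, we can take $C_g=C_g'+C_*+1$.

For small $\eta$, (I3) and (7) now give (I1).

*Gain.* Averaging (7) over the taps gives
$$X(t+1)=\frac1{T'}\sum_{j=1}^{T'}N^j\Phi\big(X(t+1-T-j)\big)+O(\zeta Z).$$
By Claim 1, the error is at most $\bar\alpha(t+1)/2$ for small $\eta$. The function $h$ is positive at all earlier values of $X$. So (5), concavity and the Lipschitz bound on $h$ give (I4). This completes the induction.

By (6), some agent in a tap has $\|z_i(t+1)\|\ge R2^{t/(2T)}$. Since $\|z_i(t+1)\|\le2\|x_i(t)\|+\omega(t+1)$, the lemma follows for large $R$. ∎

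### Proof of Theorem 1

(a) Let $\mu=(1+n^{-n})^{1/n}$. Choose an $s$-sparse norm with $\nu(Mx)\le\mu\nu(x)$ for all $M\in\mathcal M\cup\{0,I\}$. Let $\varepsilon$ be the maximum of the noise terms in the statement. Put $B_0=\beta(t)$ and $B_{j+1}=\mu B_j+\varepsilon$. By (3), $\beta(t+j)\le B_j$ for $j\le n$.

Give the ideal agents position 1, and give the others positions $2,3,\dots$ in the order of Definition 1. We claim that a good agent $i$ in position $k$ satisfies
$$\nu(z_i(t+j))\le B_j-n^{-(k-1)}\beta(t)\qquad(k\le j\le n).$$
For an ideal agent, $\nu(z_i(t+j))\le\varepsilon\le B_j-\beta(t)$. For any other agent, the claim follows by induction on $k$. Apply Lemma 1 at time $t+j-1$ to $2b+1$ earlier neighbors, with $\delta=n^{-(k-2)}\beta(t)$.

Since $B_n\le\mu^n\beta(t)+2n\varepsilon$ and $\mu^n-n^{-(n-1)}\le1-n^{-n}$, the stated bound follows. The noise terms tend to zero almost surely, so $\beta(t)\to0$.

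(b) Apply Lemma 3 to $\mathcal M\cup\{I\}$. Then apply Lemma 5 with $\tau=1$, $\mathcal R_\eta=\mathcal M'$, $N=I$, and the products $I\cdots IM'$. Give each good agent outside the core a sensor corresponding to its matrix, so that the relays are blind. Make the core ideal. Its messages then consist of noise alone and are bounded.

Lift each $x_i^0$ to a vector $\hat x_i^0\in W$, taking $\hat x_i^0=0$ in the core. Consider the open set $\|x_i(0)-R\hat x_i^0\|<1$. By Lemma 3(b) and (3), for each $\mu>1$,
$$\mathrm{dist}(x_i(t),W)\le C_\mu\mu^t.$$
The constant does not depend on $R$, the initial point, the noise or the faulty messages.

The map $\pi$ commutes with TM. By Lemma 3(a), the vectors $\pi x_i(t)$ therefore obey (2) with the matrices $M_i'$. The additive terms have size $O(1+\mathrm{dist}(x_i(t-1),W))$. They are bounded by a subexponential sequence independent of $R$, so Lemma 5 gives divergence. ∎

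### Proof of Theorem 2

(a) We have $|I-\eta A|=I-\eta\widehat A$, so $\rho_1=1-\eta\lambda_{\min}(\widehat A)<1$. Apply (3).

(b) Since $|e^{-\tau A}|=I-\tau\widehat A+O(\tau^2)$, we can fix $\tau>0$ with $\rho_1(\{e^{-\tau A}\})>1$. Lemma 3 gives a diagonal block $J$ of $e^{-\tau A}$ that is 1-expanding. It is also a block $A_J$ of $A$, because $A$ is a polynomial in $e^{-\tau A}$. The set $\mathcal R_\eta=\{I-\eta A_J\}$ satisfies (R1) and (R2).

It remains to bound the core messages. Start the core within distance 1 of 0, and let $Y(t)$ be the largest Euclidean norm of a core message. The core listens only to itself, so (T1) gives, for small $\eta$,
$$Y(t+1)\le(1-\eta\lambda_{\min}(A))(1+4b\sqrt d\,\eta^2)\,Y(t)+O(1).$$
The coefficient is below one for small $\eta$. Hence $Y$ is bounded independently of $R$, and Lemma 5 applies to the coordinates in $J$. ∎

### Proof of Theorem 3

(a) Write $M_i=(1-\eta)I-\eta E_i$ with $\|E_i\|_2\le q$. Then $\|E_ix\|\le q\sqrt d\,\|x\|$. For the 2-sparse norm $\nu(x)=\max_{k\ne l}(x_k^2+x_l^2)^{1/2}$,
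$$\nu(E_ix)\le q\|x\|_2\le q\sqrt{d/2}\;\nu(x).$$
In each case, (3) applies with $\mu<1$.

(b) Let $F$ be the $d\times d$ Kronecker power of $2I_4-\mathbf 1\mathbf 1^\top$. It is symmetric, has entries $\pm1$ and a unit diagonal, and satisfies $F^2=dI$. Put
$$A=I-\frac q{\sqrt d}F.$$
Its eigenvalues are $1\pm q$. Also $\widehat A=I-(q/\sqrt d)\mathbf 1\mathbf 1^\top$, so $\lambda_{\min}(\widehat A)=1-q\sqrt d$. Theorem 2(b) gives the assertion with one fault.

Now let $q>2/\sqrt d$. We show that $\{e^{-\tau A}\}$ is 2-expanding on $\mathbb R^d$ for small $\tau>0$. The matrix is positive definite and has no zero entry, which gives (E1) and (E2).

Fix $k\ne l$ and signs $\sigma_k,\sigma_l$. Put $u=\sigma_ke_k+\sigma_le_l$ and $y=Fu/2\in[-1,1]^d$. The pair $(y_k,y_l)$ is either $(\sigma_k,\sigma_l)$ or $(0,0)$. Let $x=y$ in the first case and $x=y+u$ in the second.

In both cases, $x$ lies in the unit cube and $(x_k,x_l)=(\sigma_k,\sigma_l)$. Also $Fy=(d/2)u$, and in the second case $Fu=2y$ vanishes at $k$ and $l$. Hence, for $j\in\{k,l\}$,
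$$\sigma_j(e^{-\tau A}x)_j=1+\tau\Big(\frac{q\sqrt d}2-1\Big)+O(\tau^2).$$
Fix $\tau$ so small that all these numbers are at least some $\varrho>1$.

Let $K_1$ be the closure of the set of values of depth-1 circuits on the unit cube. Each two-coordinate projection of $K_1$ is convex and contains a point beyond each corner of $[-\varrho,\varrho]^2$. It therefore contains that square. By Lemma 2(a), $K_1\supset[-\varrho,\varrho]^d$, and composing circuits gives (E3).

Apply Lemma 5 with $s=2$ and $\mathcal R_\eta=\{I-\eta A\}$, bounding the core as in the proof of Theorem 2. ∎

### Proof of Claim 1

Extend the sequence by $\alpha(t)=\bar\alpha(t)$ for $t>t_1$. Call $\{t-T-T',\dots,t-T-1\}$ the *window* of $t$. By induction, $\alpha\ge R$ at all times. Also $Z(t+T)\le C_0Z(t)$ for all $t$.

Put $j_0=8Q+1$ and $c=4^{-4Q}/(2C_0^2)$. We show that
$$\alpha(t')\ge c\,\alpha(t)\qquad\text{whenever }t'\ge t+j_0T.\tag{8}$$
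For $t\le T'$, this follows from $\alpha(t)\le C_0^2R$.

Let $t>T'$. One half of the window of $t$ carries at least half of its sum. That half lies in the windows of all times in $[t-T'/2,t]$, or of all times in $[t,t+T'/2]$. On the corresponding interval,
$$\alpha\ge\bar\alpha(t)/2\ge\alpha(t)/(2C_0).$$

Next, suppose $\alpha\ge y$ on an interval $[a,a']$ of at least $T'/2$ positive times. Every time in $[a+T+T'/4,\ a'+T+3T'/4]$ has a window meeting $[a,a']$ in at least $T'/4$ points. So $\alpha\ge y/4$ on this new interval. It is longer by $T'/2$, and its right end has moved by at most $2T$.

After $4Q$ such steps, $\alpha\ge c\,\alpha(t)$ on at least $T+T'$ consecutive times, ending no later than $t+j_0T$. Since $\alpha\ge\bar\alpha$, the bound persists afterward. This proves (8).

Every time $t'$ in the window of $t_1+1$ is at least $t_1-2T$. Therefore
$$Z(t_1)\le C_0^{j_0+2}Z\big(t_1-(j_0+2)T\big)\le C_0^{j_0+2}c^{-1}\alpha(t').$$
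Averaging over the window proves the claim. ∎
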